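# Tight Query and Communication Bounds for Stochastic Games with Prelec-Weighted Prosumers

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, the information needed to reach an approximate stationary Nash equilibrium is studied for the smart grid game of Etesami, Saad, Mandayam, and Poor. In this game, $N$ prosumers distort the probabilities of their opponents' joint states and actions by the Prelec function with parameter $c\in(0,1)$. The markets considered have general tariffs, state-dependent feasible actions, and local chains of bounded size with transition probabilities bounded below. For the additive error used in the original work, the query and communication complexities are shown to be $\exp(\Theta(N))$ when $c\ge1/2$. When the error is instead a small fixed fraction of the total decision weight, two thresholds appear. If positive action probabilities must exceed a small fixed floor, the complexity is polynomial for $c\le1/2$ and $\exp(\Theta(N^{2c-1}))$ for $c>1/2$. If there is no floor and a constant fraction of the prosumers pay flat rates, it is polynomial for $c\le2/3$ and $\exp(\Theta(N^{3-2/c}))$ for $c>2/3$. All lower bounds hold with unit batteries and binary consumption. Local computation is not counted.

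## I. Introduction

Households that own storage and renewable generation affect one another through the price of electricity. In [1], this interaction was modeled as a stochastic game whose players evaluate risk by prospect theory (PT). It was shown there that a stationary Nash equilibrium (NE) exists, and that a random search coordinated by one-bit signals reaches an $\epsilon$-NE almost surely. The bound on the search time given by that proof is at least exponential in the number of prosumers. Since a grid has many customers, it is important to know how much of this cost a better algorithm could save.

### A. Related Work

For expected utility players, the communication needed to reach an equilibrium was studied in [2]. For a small constant error, $2^{\Omega(N)}$ bits are necessary in $N$-player binary-action games [3]. The fixed point problem of [4], which is the starting point of our reduction, was shown to be equally hard in [5]. However, these bounds do not carry over directly to players who weight probabilities. As we will see, their scale-free analogue is false in that setting.

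Games with independent chains, which include the expected utility version of [1], were investigated in [6] and [7]. These works give PPAD-hardness and efficient learning rules, whose convergence to an NE needs extra conditions on the payoffs. Beyond expected utility, the hardness of deciding whether an equilibrium exists was shown in [8], and learning under PT was considered in [9] and [10]. We know of no earlier result that determines how the query or communication complexity depends on the weighting function.

Several of our ingredients come from earlier work. Dividing a prospect by its total weight goes back to [11]. The role of the behavior of the weighting function near zero for finely divided prospects was identified in [12]. Uniform sampling was used to find equilibria among strategies of bounded density in [13]. Replacing one player by a population was used for lower bounds in [14], and encoding a real number by threshold players is taken from [15] and [3].

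### B. Contributions

We give matching upper and lower bounds for the game of [1] with Prelec weighting [16], under Assumption 1 below. For a small fixed error, the results are as follows.

1. For additive error and $c\ge1/2$, every algorithm has cost exponential in $N$. Hence no subexponential version of [1, Theorem 2] holds for these markets.
2. For error relative to the total decision weight, and policies with a small fixed probability floor, the exponent drops to the order $N^{2c-1}$. The cost is polynomial if and only if $c\le1/2$.
3. Without a floor, flat-rate prosumers can lower the complexity for everyone else by taking some actions extremely rarely. If they form a constant fraction of the market, the exponent has order $N^{3-2/c}$ and the threshold moves to $2/3$.

Our general bounds also give the joint dependence on the error and the floor. The main difficulty in the lower bound is that weighted beliefs are not product measures and differ from one prosumer to another. We give a reduction that tolerates both effects.

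Section II describes the model. Section III gives the algorithm and Section IV the lower bound. The thresholds are derived in Section V, and Section VI concludes. Proofs are collected in the Appendix.

**Notation:** We write $[y]^+=\max\{0,y\}$ and $\ell=\ln(1/\epsilon)$. The profile $x$ without its $i$th entry is $x_{-i}$. For $y\in\mathbb R^n$, we let $\|y\|^2=\frac1n\sum_e y_e^2$. Implied constants depend only on the constants $c,q,\lambda,\alpha$ introduced next.

## II. System Model and Problem Formulation

### A. Stochastic Game Among Prosumers

Prosumer $i$ observes its storage level $S_i(t)$, consumes $L_i(t)$, buys $D_i(t)$, and generates $G_i(t)$. As in [1],
$$S_i(t+1)=\min\{[S_i(t)+G_i(t)+D_i(t)-L_i(t)]^+,\,S_i^{\max}\}.$$
Let $\mathcal X_i$ be its set of feasible state-action pairs $x_i=(s_i,(l_i,d_i))$, with at least one pair for each state. This allows, in particular, the demand rule $D_i=[\tau_i+L_i-S_i]^+$ of [1, Section VI]. With satisfaction function $f_i$, tariff $p_i$, and valuation function $v_i$, the value of an outcome is
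$$u_i(x)=v_i\big(f_i(l_i)-d_i\,p_i(d_1,\dots,d_N)\big).$$

**Assumption 1.** Fix $c\in(0,1)$, $q\ge4$, and $\lambda\in(0,1/4]$. Generation is independent across prosumers and i.i.d. over time. For each $i$, we have $|\mathcal X_i|\le q$ and $|u_i|\le1$, and every feasible pair leads to every storage level with probability at least $\lambda$. All prosumers use $w(p)=\exp(-(-\ln p)^c)$, with $w(0)=0$.

A stationary policy $\Psi_i$ induces an occupation measure $\rho_i$, which is a probability distribution on $\mathcal X_i$. These measures form a polytope $\mathcal M_i$, and the policy is recovered by conditioning $\rho_i$ on the state [17]. Define
$$Z_i=\sum_{x_{-i}}w\Big(\prod_{j\ne i}\rho_j(x_j)\Big),\qquad Q_i(x_{-i})=\frac1{Z_i}\,w\Big(\prod_{j\ne i}\rho_j(x_j)\Big),$$
and let $K_i(x_i)=\mathbb E_{Q_i}u_i(x_i,\cdot)$. We call $Q_i$ the *belief* of prosumer $i$. By [1, Section III], its average prospect payoff is $Z_i\langle\rho_i,K_i\rangle$, and it has a stationary best response to stationary opponents. We set
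$$\mathrm{Reg}_i=\max_{\rho'\in\mathcal M_i}\langle\rho'-\rho_i,K_i\rangle .$$

**Definition 1.** A stationary profile is an *additive $\epsilon$-NE* if $Z_i\,\mathrm{Reg}_i\le\epsilon$ for all $i$. It is a *relative $\epsilon$-NE* if $\mathrm{Reg}_i\le\epsilon$ for all $i$.

The first notion is that of [1]. The two notions have the same exact equilibria, and they coincide under expected utility. Under PT, the total weight $Z_i$ can be exponential in $N$, and the second notion removes this scale.

**Definition 2.** A profile has *depth at most* $b\in[1,\infty]$ if every positive action probability is at least $e^{-b}$.

Thus $b=\infty$ is no restriction. Probability floors also occur in the shrunk polytopes of [6] and [7]. Throughout, we let
$$b_0=2\ln(q/\lambda)+\ln(16/\epsilon).$$

**Definition 3.** A prosumer is *flat-rate* if its tariff ignores the other demands and it has at least two feasible actions in some state. For a fixed $\alpha\in(0,1)$, a market is *$\alpha$-flat* if at least $\alpha N$ prosumers are publicly known to be flat-rate.

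### B. Cost of Finding an Equilibrium

The local chains are public, and the functions $u_i$ form the input. We consider two measures of worst-case *cost*.

- In the *query* model, an algorithm pays for each value $u_i(x)$ that it reads.
- In the *communication* model, prosumer $i$ knows $u_i$, random coins are shared, and each broadcast bit is paid for. At the end, each prosumer outputs its own policy.

The output must be correct with probability at least $2/3$. Every result below holds in both models.

**Remark 1.** Algorithm 1 of [1] can be run as a protocol with $O(N)$ bits per search round. Its trial policies can be drawn with shared coins, after which each prosumer computes its own test payoffs and signaling bit. Likewise, a learning rule in which prosumers know their own payoff functions and see all realized states and actions uses $O(N)$ bits per period. Our lower bounds therefore apply to the convergence times of such rules.

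## III. Finding a Relative $\epsilon$-NE by Sampling

The exponent that governs the problem is
$$\Phi=\min\Big\{N,\ \frac{N^{2c-1}\,\ell^2}{b_*^{\,2-2c}}\Big\},\qquad b_*=\min\{b,\ N^{1/c-1}\}.\tag{1}$$
We first explain it informally. A profile of probability $e^{-H}$ has weight $e^{-H^c}$. For $H\approx Nb$, the slope of $H^c$ is $z\approx(Nb)^{c-1}$. A prosumer who favors an action with odds $1/\epsilon$ is then believed to favor it with a bias of only $z\ell$. About $(z\ell)^{-2}$ prosumers are needed to convey one bit, so the market conveys $N(z\ell)^2$ bits. Depth beyond $N^{1/c-1}$ has no further effect, because profiles with $H^c\gg N$ have negligible total weight.

To use this, we compare all beliefs with a few public distributions. Let $\rho_j^u$ be the occupation measure of the uniform policy. Its entries are at least $\lambda/q$. Put $\delta=\epsilon/16$ and
$$\mathcal M_j^\delta=(1-\delta)\mathcal M_j+\delta\rho_j^u .$$
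All entries of a measure in $\mathcal M_j^\delta$ are at least $e^{-b_0}$.

Let $B=\min\{b,\kappa N^{1/c-1}\}$, where $\kappa=(\alpha/(32q))^{1/c}$. Let $F$ be either empty or, provided $B\ge b_0$, the set of designated flat-rate prosumers in an $\alpha$-flat market. Each $j\in F$ takes the occupation measure $\rho_j^*$ of an optimal deterministic policy and plays
$$\rho_j=(1-\delta')\rho_j^*+\delta'\rho_j^u,\qquad \delta'=(q/\lambda)e^{-B}\le\delta.\tag{2}$$
Its regret is at most $2\delta$, whatever the others do. Every entry of (2) is at least $e^{-B}$. A fixed pair $x_j^\circ$ unused by $\rho_j^*$ has probability at most $\delta'\le e^{-B/2}$.

Write $h_j=-\ln\rho_j(x_j)$. For $i\notin F$, define
$$H_F=\sum_{j\in F}h_j,\qquad H_S=\sum_{j\notin F\cup\{i\}}h_j .$$
Let $\mu$ be the mean of $H_S$ when the pairs $x_j$ are uniform. For each integer $1\le k\le Nb_0$, define the reference distribution
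$$P_{i,k}(x_{-i})\propto\exp\big(-(H_F+k)^c\big).$$
It does not depend on any policy outside $F$.

**Lemma 1.** Let $\epsilon\le1/2$ and $\rho_j\in\mathcal M_j^\delta$ for all $j\notin F$. For $i\notin F$ and $k=\lfloor\mu\rfloor+1$, the ratio $r=Q_i/P_{i,k}$ satisfies $\mathbb E_{P_{i,k}}r^2\le\Xi$, where
$$\Xi=\begin{cases}\epsilon^{-O(1)}\exp\big(O(\min\{N,N^{2c-1}\ell^{2c}\})\big)&\text{if }F=\emptyset,\\ \exp(O(1+\Phi))&\text{otherwise.}\end{cases}$$

*Proof:* See Appendix A. ∎

One batch of samples therefore suffices to evaluate all candidate profiles. This gives the following algorithm, whose parameters are specified in Appendix B.

> **Algorithm 1: Sampling from reference beliefs**
>
> 1. Each $j\in F$ announces $\rho_j^*$ and adopts (2).
> 2. For each $i\notin F$ and each $k$, draw public samples $x_{-i}$ from $P_{i,k}$. Prosumer $i$ announces the rounded values $u_i(x_i,x_{-i})$ for all $x_i\in\mathcal X_i$.
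> 3. For every profile in a public finite grid $\Gamma\subset\prod_{j\notin F}\mathcal M_j^\delta$, estimate the regrets by importance sampling.
> 4. Adopt the first profile whose estimated regrets are all at most $\epsilon/2$.

**Theorem 1.** Let Assumption 1 hold and let $0<\epsilon\le1/2$.

(i) In every market, a relative $\epsilon$-NE of depth at most $b_0$ can be found at cost
$$(N/\epsilon)^{O(1)}\exp\big(O(\min\{N,N^{2c-1}\ell^{2c}\})\big).$$

(ii) In every $\alpha$-flat market and for every $b\in[b_0,\infty]$, a relative $\epsilon$-NE of depth at most $b$ can be found at cost $(N/\epsilon)^{O(1)}\exp(O(\Phi))$.

*Proof:* See Appendix B. ∎

## IV. A Matching Lower Bound

Our hard instances are *binary markets*. In such a market, every prosumer has $s,l\in\{0,1\}$ and follows the demand rule of [1] with $\tau=1$, so that
$$d=1+l-s.$$
Generation equals $-1,0,1$ with probabilities $\frac12,\frac14,\frac14$. The next storage level is then uniform regardless of the action, and $\rho_j(s,l)=\Psi_j(l|s)/2$. We take $f(l)=l/4$ and $v(y)=y$. Tariffs lie in $[1/8,3/8]$ and depend only on the demands of others. Assumption 1 is satisfied.

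Let $\theta_j$ be the probability that prosumer $j$ consumes. To compare beliefs, we introduce the common distribution
$$Q(x)\propto w\Big(\prod_{j=1}^N\rho_j(x_j)\Big),$$
and denote its marginal on $x_{-i}$ by $Q_{-i}$.

**Lemma 2.** In a binary market, $\frac1{16}Q_{-i}\le Q_i\le16\,Q_{-i}$ for every stationary profile and every $i$.

*Proof:* See Appendix C. ∎

We say that a block of $M$ prosumers *votes* 1 if its total demand exceeds $M$, and votes 0 otherwise. The next lemma shows that a large unanimous block is perceived correctly, whatever policies of the allowed depth the others use.

**Lemma 3.** For every $\zeta\in(0,1)$ there is $N_0=N_0(c,\zeta)$ such that the following holds. Consider a binary market with $N\ge N_0$ and a profile of depth at most $b$. For $0<\eta\le1/8$, let
$$z_0=\frac c4\big(2^{1/c}Nb_*\big)^{c-1},\qquad \beta=\frac1{16}\min\Big\{1,\ z_0\ln\frac1{4\eta}\Big\}.$$
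Take a block of $M\ge2\beta^{-2}\ln(2/\zeta)$ prosumers. If all its members have $\theta_j\ge1-\eta$, it votes 1 with $Q$-probability at least $1-\zeta$. If all have $\theta_j\le\eta$, it votes 0 with $Q$-probability at least $1-\zeta$.

*Proof:* See Appendix D. ∎

The lemma gives no control over undecided blocks, whose votes may be correlated under $Q$. We handle them by passing each encoded number through several layers of imitating prosumers. By Lemma 2, all beliefs share a component of mass $1/16$. Each layer therefore shrinks the range of disagreement by a factor $15/16$, up to rounding. After a constant number of layers, the encoded numbers are almost deterministic and reveal a fixed point.

**Theorem 2.** There are constants $\epsilon_0,\kappa_0,C_0>0$ such that the following holds whenever $0<\epsilon\le\epsilon_0$, $b\in[b_0,\infty]$, and $\Phi\ge C_0$. Any algorithm that finds a relative $\epsilon$-NE of depth at most $b$ in all $\alpha$-flat binary markets with $N$ prosumers has cost at least $\exp(\kappa_0\Phi)$.

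*Proof:* See Appendix E. ∎

This matches Theorem 1(ii), up to the polynomial factor and the constant in the exponent. Taking $b=b_0=\Theta(\ell)$ shows that it also matches Theorem 1(i).

## V. Thresholds in the Distortion Parameter

We now fix the error and let the market grow.

**Theorem 3.** Let Assumption 1 hold, fix $\epsilon\in(0,\epsilon_0]$, and let $N\to\infty$.

(i) If $c\ge1/2$, the optimal cost of finding an additive $\epsilon$-NE, of any depth, is $\exp(\Theta(N))$.

(ii) Fix a finite $b\ge b_0$. The optimal cost of finding a relative $\epsilon$-NE of depth at most $b$ is polynomially bounded if $c\le1/2$, and is $\exp(\Theta(N^{2c-1}))$ if $c>1/2$.

(iii) In $\alpha$-flat markets, the optimal cost of finding a relative $\epsilon$-NE of any depth is polynomially bounded if $c\le2/3$, and is $\exp(\Theta(N^{3-2/c}))$ if $c>2/3$.

Parts (i) and (ii) hold both for the class of all markets and for the class of $\alpha$-flat markets.

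*Proof:* See Appendix F. ∎

The two distortion parameters used in the simulations of [1] lie on opposite sides of the second threshold:

| Target | $c=0.6$ | $c=0.8$ |
|---|---|---|
| Additive error | $\exp\Theta(N)$ | $\exp\Theta(N)$ |
| Relative error, fixed depth | $\exp\Theta(N^{0.2})$ | $\exp\Theta(N^{0.6})$ |
| Relative error, any depth, $\alpha$-flat | polynomial | $\exp\Theta(N^{0.5})$ |

Comparing the last two rows shows that the floor has a real effect in $\alpha$-flat markets. The rare actions in (2) then have probability $\exp(-\Theta(N^{1/c-1}))$ and almost never occur. They matter because overweighting them makes the other prosumers less sensitive to one another's policies.

## VI. Conclusion

We have studied how far the cost of finding an equilibrium in the prosumer game of [1] can be reduced. For additive error and $c\ge1/2$, it remains exponential. For relative error, probability weighting makes the problem strictly easier than it is under expected utility. We have found the order of the exponent under a probability floor, and also without a floor in $\alpha$-flat markets.

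Several questions remain. With neither a floor nor flat-rate prosumers, our bounds for $c>2/3$ leave the exponent between $N^{3-2/c}$ and $N^{2c-1}$, and they place the threshold only in $[1/2,2/3]$. Our lower bound uses the demand rule of [1] and specially designed tariffs. It makes no claim about the fairness price of [1], or about markets in which consumption and demand are chosen without any constraint. Finally, Algorithm 1 evaluates payoffs at profiles of its own choosing and searches a large grid. It would be interesting to know what can be achieved with limited computation.

## Appendix

### A. Proof of Lemma 1

Write $P=P_{i,k}$, and note that $\mu<k\le\mu+1\le Nb_0$. Under $P$, the coordinates outside $F$ are uniform, mutually independent, and independent of $x_F$. We have
$$r=\frac{e^{-\Delta}}{\mathbb E_Pe^{-\Delta}},\qquad \Delta=(H_F+H_S)^c-(H_F+k)^c .$$
Concavity gives $\mathbb E_P[\Delta\mid x_F]\le0$. By Jensen's inequality, $\mathbb E_Pe^{-\Delta}\ge1$, and so $r\le e^{-\Delta}$.

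Let $t=(H_F+k)^{c-1}\le1$. For $0\le y\le T$, we have $(T-y)^c\ge T^c(1-y/T)$. Taking $T=H_F+k$ gives $-\Delta\le t[k-H_S]^+$. Hence
$$r^2\le1+e^{2t(k-H_S)}.$$
For $j\notin F$ we have $0\le h_j\le b_0$. The inequality $e^{-y}\le1-y+y^2/2$, valid for $y\ge0$, then yields
$$\mathbb E_Pe^{-2th_j}\le\exp\big((-2t+2t^2b_0)\,\mathbb E_Ph_j\big)$$
for each fixed $t$. Multiplying over $j$ and using $k-\mu\le1$, we obtain
$$\mathbb E_P[r^2\mid x_F]\le1+\exp(2+2t^2b_0\mu).\tag{3}$$

*Case $F=\emptyset$.* Here $t^2b_0\mu\le b_0k^{2c-1}$. For $c\ge1/2$ this is at most $b_0^{2c}N^{2c-1}$, and for $c<1/2$ it is at most $b_0$. Also, $P$ is uniform, so $r\le q^N$. Since $b_0=O(\ell)$, the claim follows.

*Case $F\ne\emptyset$.* Let $\mathcal G$ be the event that at least $\alpha N/(2q)$ members of $F$ are at their rare pairs $x_j^\circ$. On $\mathcal G$ we have $H_F\ge\alpha NB/(4q)$. Since $B\ge\kappa b_*$,
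$$t^2b_0\mu\le\Big(\frac{\alpha NB}{4q}\Big)^{2c-2}Nb_0^2=O\big(N^{2c-1}\ell^2b_*^{2c-2}\big).$$
Thus (3) bounds the contribution of $\mathcal G$.

By the Chernoff bound, the complement of $\mathcal G$ has uniform probability at most $e^{-\alpha N/(8q)}$. Since $H_F+k\le2NB$, the density of $P$ with respect to the uniform distribution is at most $e^{2(NB)^c}$. Subadditivity of $y^c$ gives $r\le e^{k^c}\le e^{(NB)^c}$ everywhere. The complement of $\mathcal G$ therefore contributes at most
$$\exp\big(4(NB)^c-\alpha N/(8q)\big)\le1,$$
because $(NB)^c\le\kappa^cN=\alpha N/(32q)$. The same estimates give $r\le e^N$, which supplies the minimum with $N$ in (1). ∎

### B. Proof of Theorem 1

Fix the policies in $F$, and restrict every other prosumer to $\mathcal M_i^\delta$. These sets are compact and convex. The payoff $\langle\rho_i,K_i\rangle$ is continuous in the profile and linear in $\rho_i$, so the restricted game has an equilibrium [18, Theorem 1]. Replacing a deviation $\rho'$ by $(1-\delta)\rho'+\delta\rho_i^u$ loses at most $2\delta$. Thus all regrets at this equilibrium are at most $\epsilon/8$.

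*The grid.* Let $a=\epsilon/200$ and $\gamma=a^{1/c}/N$. Represent a profile by the vector of all numbers $-\ln\rho_j(x_j)\in[0,b_0]$ with $j\notin F$. Partition the range of these vectors into cubes of side $\gamma$. Form $\Gamma$ by choosing one profile from each cube that contains one. Then $\ln|\Gamma|\le Nq\ln(1+b_0/\gamma)$.

For two profiles in one cube, the values of $(H_F+H_S)^c$ differ by at most $(N\gamma)^c=a$. Their beliefs therefore differ by at most $e^{2a}-1\le3a$ in the $1$-norm. Their occupation measures differ by at most $e^\gamma-1\le2a$ in the same norm. Hence their regrets differ by at most $8a$, and some profile in $\Gamma$ has all regrets at most $\epsilon/4$.

*The estimates.* Round $u_i$ toward zero to a multiple $\tilde u_i$ of $\epsilon/16$. For each $(i,k)$, draw $g$ independent groups of $\lceil1024\,\Xi/\epsilon^2\rceil$ samples, where $g$ is the least odd integer with $g\ge8\ln(3Nq|\Gamma|)$. Given a profile in $\Gamma$, take $k$ and $r$ from Lemma 1. Both can be computed from public data. Estimate $K_i(x_i)$ by the median of the group averages of $r\,\tilde u_i(x_i,\cdot)$.

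By Chebyshev's inequality, each average is within $\epsilon/16$ of $\mathbb E_{Q_i}\tilde u_i(x_i,\cdot)$ with probability at least $3/4$. By Hoeffding's inequality, the median fails to be this close with probability at most $e^{-g/8}$. So, with probability at least $2/3$, all values $K_i(x_i)$ on the whole grid are estimated within $\epsilon/8$, and all regrets within $\epsilon/4$. Step 4 then finds a profile, and its true regrets are at most $3\epsilon/4$.

The numbers of queries and of bits are both $(N/\epsilon)^{O(1)}\Xi$. Taking $F=\emptyset$ proves (i). Taking $F$ to be the flat-rate prosumers proves (ii) when $B\ge b_0$. If $B<b_0\le b$, then $\ell=\Omega(N^{1/c-1})$ and hence $\Phi=\Omega(N)$. In that case (ii) follows from (i). ∎

### C. Proof of Lemma 2

Subadditivity of $y^c$ gives $w(p/4)\ge w(p)w(1/4)\ge w(p)/4$. Prosumer $i$ has four pairs, and one of them has probability at least $1/4$. Since $w$ is increasing,
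$$\frac{w(p)}4\le\sum_{x_i}w\big(\rho_i(x_i)\,p\big)\le4w(p).$$
Take $p=\prod_{j\ne i}\rho_j(x_j)$. The unnormalized weights of $Q_{-i}$ and $Q_i$ are then within a factor of 4, and so are their normalizing constants. ∎

### D. Proof of Lemma 3

There is a probability distribution $\nu$ on $(0,\infty)$, the one-sided stable law, such that $\int e^{-zH}\nu(dz)=e^{-H^c}$ for all $H\ge0$ [19, Section XIII.6]. On profiles of positive probability, let $H(x)=-\sum_j\ln\rho_j(x_j)$. Give $(z,x)$ the joint law proportional to $e^{-zH(x)}\nu(dz)$.

Then $x$ has law $Q$. Given $z$, its coordinates are independent, with laws proportional to $\rho_j^z$. Given $x$, we have
$$\mathbb E[e^{-tz}\mid x]=e^{H^c-(H+t)^c},\qquad \mathbb E[z\mid x]=cH^{c-1}.\tag{4}$$

*Step 1: the range of $z$.* Since $\rho_j\le1/2$, we have $H\ge N\ln2\ge1$ for $N\ge2$. The normalizing constant of $Q$ is thus at least $\sum_xe^{-H(x)}=1$. It follows that
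$$Q\{H>(2N)^{1/c}\}\le4^Ne^{-2N}.$$
The depth bound gives $H\le N(b+\ln2)\le2Nb$. Hence $H\le2^{1/c}Nb_*$ except with probability $(4/e^2)^N$.

Apply Markov's inequality to both parts of (4), taking $t=H$ in the first. Since $2^c-1\ge c/2$,
$$\mathbb P\{z\le\tfrac c4H^{c-1}\mid x\}\le e^{-cH^c/4},\qquad \mathbb P\{z>1\mid x\}\le cH^{c-1}.$$
All three error terms tend to zero as $N$ grows, uniformly in the profile and in $b$. For $N\ge N_0$, we therefore have $z\in[z_0,1]$ with probability at least $1-\zeta/2$.

*Step 2: the vote.* Fix such a $z$, and suppose that $\theta_j\ge1-\eta$. Then $\Psi_j(0|s)\le2\eta$ for both states. The variable $d_j-1$ equals $1$ at $(s,l)=(0,1)$, equals $-1$ at $(1,0)$, and is zero otherwise. Therefore
$$\mathbb E[d_j-1\mid z]=\frac{\Psi_j(1|0)^z-\Psi_j(0|1)^z}{\sum_{s,l}\Psi_j(l|s)^z}\ge\frac{(1-2\eta)^z-(2\eta)^z}4\ge\frac{1-(4\eta)^z}8\ge\beta,$$
where the last step uses $1-e^{-y}\ge\frac12\min\{1,y\}$. By Hoeffding's inequality, the block votes 0 with conditional probability at most $e^{-M\beta^2/2}\le\zeta/2$. If instead $\theta_j\le\eta$ for all members, the conditional means are at most $-\beta$, and the same argument applies. ∎

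### E. Proof of Theorem 2

We use the following result, in the normalized Euclidean norm.

**Lemma 4** ([5, Theorem 1.2 and Definition 3.1]). There are constants $\Lambda\ge1$ and $\epsilon_*\in(0,1]$, and dimensions $m=O(n)$, such that the following problem has randomized communication complexity $2^{\Omega(n)}$. Alice holds a $\Lambda$-Lipschitz map $g_A:[0,1]^n\to[0,1]^m$. Bob holds a $\Lambda$-Lipschitz map $g_B:[0,1]^m\to[0,1]^n$. They must find $\xi\in[0,1]^n$ with $\|g_B(g_A(\xi))-\xi\|\le\epsilon_*$.

*Step 1: parameters.* Let $\sigma=\epsilon_*/(50\Lambda^2)$, and choose an integer $R$ with $2(15/16)^{R-1}\le\sigma/2$. Define the constants
$$W=\lceil200R/\sigma^2\rceil,\qquad \zeta=\frac1{16W^2},\qquad \epsilon_0=\frac1{(32W)^2}.$$
Set $\eta=8W\epsilon$. Then $\eta\le1/8$ and $\ln(1/(4\eta))\ge\ell/2$. Let $M=\lceil2\beta^{-2}\ln(2/\zeta)\rceil$, with $\beta$ as in Lemma 3. By (1), $N/M=\Omega(\Phi)$. We may thus choose $n=\Omega(\Phi)$ such that
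$$(n+m)RWM\le(1-\alpha)N.$$
Taking $C_0$ large makes $n$ large and ensures $N\ge N_0$.

*Step 2: the market.* Give Alice $m$ *columns* of prosumers and Bob $n$ columns. Each column has $R$ layers. Each layer has $W$ blocks, and each block has $M$ prosumers. All remaining prosumers pay the flat rate $1/4$.

The *value* of a layer is the fraction of its blocks that vote 1. Let $y\in[0,1]^m$ and $\xi\in[0,1]^n$ list the values of the last layers in Alice's and Bob's columns, respectively. Each layer has an *input* $I\in[0,1]$, defined as follows.

- For the first layer of Alice's column $e$, it is $g_A(\xi)_e$ rounded to the nearest multiple of $1/W$.
- For the first layer of Bob's column $e$, it is $g_B(y)_e$ rounded in the same way.
- For any other layer, it is the value of the preceding layer.

A prosumer in block $k\in\{1,\dots,W\}$ of a layer with input $I$ is charged
$$p_i=\frac14-\frac18\Big(I-\frac kW\Big).$$
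This price depends only on the demands of other prosumers. In either state, consuming raises $u_i$ by $(I-k/W)/8$. So $\langle\rho_i,K_i\rangle$ is affine in $\theta_i$ with slope $(\mathbb E_{Q_i}I-k/W)/8$.

Fix a relative $\epsilon$-NE of depth at most $b$. Comparing with always consuming and never consuming gives
$$\mathbb E_{Q_i}I\ge\frac{k+1}W\ \Rightarrow\ \theta_i\ge1-\eta,\qquad \mathbb E_{Q_i}I\le\frac{k-1}W\ \Rightarrow\ \theta_i\le\eta.\tag{5}$$

*Step 3: one layer.* Fix a column. Let $Y_t$ be the value of its layer $t$. Let $a_t^-$ and $a_t^+$ be the least and greatest values of $\mathbb E_{Q_i}I$ among the members of that layer, and put
$$J_t=[a_t^--2/W,\ a_t^++2/W].$$
By (5), at least $Wa_t^--2$ blocks consist entirely of prosumers with $\theta_i\ge1-\eta$. All but at most $Wa_t^++1$ blocks consist entirely of prosumers with $\theta_i\le\eta$. Lemma 3 and a union bound give
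$$Q\{Y_t\notin J_t\}\le W\zeta.\tag{6}$$
Let $\hat Y_t$ be the fraction of blocks whose first member has $\theta_i>1/2$. The same count shows that $\hat Y_t\in J_t$.

*Step 4: contraction.* Let $\tilde Y$ be the point of $J_t$ nearest to $Y_t$, and let $i$ belong to layer $t+1$. By (6) and Lemma 2,
$$|\mathbb E_{Q_i}Y_t-\mathbb E_{Q_i}\tilde Y|\le16W\zeta=1/W.$$
Lemma 2 also lets us write $Q_i=\frac1{16}Q_{-i}+\frac{15}{16}Q_i'$ for a probability distribution $Q_i'$. Since $\tilde Y$ does not depend on $x_i$,
$$\mathbb E_{Q_i}\tilde Y\in\tfrac1{16}\mathbb E_Q\tilde Y+\tfrac{15}{16}J_t\subseteq J_t.$$
The middle interval is the same for all members of layer $t+1$. Consequently, every point of $J_{t+1}$ is within $3/W$ of $J_t$, and the lengths satisfy
$$|J_{t+1}|\le\tfrac{15}{16}|J_t|+6/W.$$
Since $|J_1|\le2$, we get $|J_R|\le\sigma/2+96/W\le\sigma$. Moreover, every point of $J_R$ is within $3R/W\le\sigma$ of $[a_1^-,a_1^+]$.

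*Step 5: recovering a fixed point.* Let $\hat y$ and $\hat\xi$ list the numbers $\hat Y_R$ for Alice's and Bob's columns. By (6), the bound $|J_R|\le\sigma$, and $W\zeta\le\sigma^2$,
$$\mathbb E_Q\|y-\hat y\|^2\le2\sigma^2,\qquad \mathbb E_Q\|\xi-\hat\xi\|^2\le2\sigma^2.\tag{7}$$
For every member $i$ of the first layer of Alice's column $e$, Lemma 2 gives
$$|\mathbb E_{Q_i}I-g_A(\hat\xi)_e|\le1/W+16\,\mathbb E_Q|g_A(\xi)_e-g_A(\hat\xi)_e|.$$
Since $\hat y_e$ is within $\sigma$ of $[a_1^-,a_1^+]$, it follows that
$$|\hat y_e-g_A(\hat\xi)_e|\le2\sigma+16\,\mathbb E_Q|g_A(\xi)_e-g_A(\hat\xi)_e|.$$
Taking norms and applying Jensen's inequality, the Lipschitz bound, and (7), we find
$$\|\hat y-g_A(\hat\xi)\|\le2\sigma+16\sqrt2\,\Lambda\sigma\le25\Lambda\sigma.$$
In the same way, $\|\hat\xi-g_B(\hat y)\|\le25\Lambda\sigma$. Therefore
$$\|g_B(g_A(\hat\xi))-\hat\xi\|\le50\Lambda^2\sigma=\epsilon_*.$$

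*Step 6: simulation.* Alice knows all tariffs in her columns, Bob knows all tariffs in his, and the remaining tariffs are public. They can thus simulate a broadcast protocol with the same number of bits. They can also simulate a query with $O(1)$ bits, because the payoffs take a bounded number of values. Bob computes $\hat\xi$ from the policies of his own prosumers and sends it using $O(n)$ bits. By Lemma 4, the cost in either model is $2^{\Omega(n)}=\exp(\Omega(\Phi))$. ∎

### F. Proof of Theorem 3

For fixed $\epsilon$ and fixed finite $b$, we have $\Phi=\Theta(N^{2c-1})$. For $b=\infty$, we have
$$\Phi=\Theta\big(N^{2c-1-(2-2c)(1/c-1)}\big)=\Theta(N^{3-2/c}).$$
Parts (ii) and (iii) now follow from Theorems 1 and 2.

For the upper bound in (i), note that $Z_i\le q^N$. It suffices to apply Theorem 1(i) with relative error $\epsilon q^{-N}$, at cost $\exp(O(N))$.

For the lower bound, consider a binary market. Under any policy, each of the two states has a pair of probability at least $1/4$. For large $N$, every stationary profile therefore satisfies
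$$Z_i\ge2^{N-1}\exp\big(-(N\ln4)^c\big)\ge e^{N/2}.$$
So every additive $\epsilon$-NE is a relative $e^{-N/2}$-NE. Apply Theorem 2 with this error and $b=\infty$. The exponent is
$$\Phi=\min\{N,\ N^{5-2/c}/4\},$$
which is at least $N/4$ when $c\ge1/2$. ∎
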